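# Peer Effects and Inefficiency in Matching Markets: A Logarithmic Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When students are assigned to $m$ houses and care about living with their friends, an exchange-stable matching can be far from optimal. Bodine-Baron, Lee, Chong, Hassibi and Wierman bounded the price of anarchy in terms of $\gamma_m^*$, the largest fraction of friendships that can be kept inside houses. For unweighted friendships and indifferent houses of no intrinsic value, their bound is $(2m-1)\gamma_m^*$.

We ask how far this bound can be improved on a given network, for fixed $m$. With suitable nearly equal quotas, every $n$-student network of minimum degree at least $C\log n$ has price of anarchy at least $(m-\varepsilon)\gamma_m^*$. For regular networks this value is correct up to $\varepsilon$.

The order $\log n$ is optimal for every $m\ge2$: we construct networks of minimum degree at least $c\log n$ with $\gamma_m^*\ge1-\varepsilon$ and price of anarchy at most $m-1+\varepsilon$. A second family has minimum degree at least $(\log n)^c$, $\gamma_m^*\ge1-\varepsilon$, and price of anarchy at most $1+\varepsilon$ for all nonnegative common house values. Both constructions work for all quotas that are at least a fixed fraction of $n$.

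## 1 Introduction

Universities place students in residences, and firms place employees in offices. In such markets a participant cares about who else receives the same assignment. Since the number of seats is fixed, a participant who wants to move has to find someone willing to trade.

Bodine-Baron et al. [5] model these peer effects by a social network and study matchings in which no two students want to trade. They prove that such *exchange-stable* matchings exist, and they bound the price of anarchy using the number $m$ of houses and a clustering parameter $\gamma_m^*$. For unweighted networks with integer house values, and with either equal quotas or equal values, their Theorem 5 gives $1+2(m-1)\gamma_m^*$. When all house values are zero they obtain $(2m-1)\gamma_m^*$ [5, Appendix B.1].

The tightness shown in [5] comes from one specially designed family of networks. It does not tell us whether clustering governs the inefficiency of any other network. The closest result of that kind known to us is due to Kleer and Schäfer [8]. For coordination games without quotas they prove a bound that is tight on every graph, when edge weights, individual preferences and the number of colours are chosen adversarially. Our lower bound has none of these freedoms. The market with zero house values is also a hedonic game with fixed-size coalitions, whose worst-case efficiency is studied by Bilò, Monaco and Moscardelli [4].

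Our starting point is that *a matching is stable whenever the houses can be ranked so that every student would lose by moving down*. We study (i) when an inefficient matching of this kind must exist, and (ii) how a network can prevent inefficient stable matchings.

For the first question (Section 3), a short probabilistic argument suffices. Take zero house values and suitable, slightly different quotas. Every network whose minimum degree is a large multiple of the logarithm of its maximum degree then has price of anarchy at least $(m-\varepsilon)\gamma_m^*$. So the bound of [5] is within a factor of two of the truth on each such network.

The second question (Section 4) takes most of the work. One might expect the logarithm to be an artifact of the proof, since a few badly placed students should not affect total welfare. We show that it is necessary. At minimum degree $c\log n$ the coefficient $m$ can drop to about $m-1$. At minimum degree $(\log n)^c$, all stable matchings of a well-clustered network can be nearly optimal. The constructions use cascades in which a small set of friendships dictates the placement of students who hold many more.

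## 2 Model and notation

We use the one-sided market of [5, Section 5] with unweighted friendships. Logarithms are to base two.

**Matchings.** There are $n$ students and $m\ge2$ houses. House $h$ has a positive quota $q_h$, with $\sum_hq_h=n$, and $p_h=q_h/n$ is its share. A matching $\mu$ assigns exactly $q_h$ students to each house $h$.

**Friendship network.** The students are the vertices of a simple graph $G=(V,E)$ with minimum degree $\delta\ge1$ and maximum degree $\Delta$. Given a matching, $f_h(s)$ is the number of friends of $s$ in house $h$. We write $E_{hg}$ for the number of edges between houses $h$ and $g$, and $E_{hh}$ for the number inside $h$. Set
$$\gamma_m(\mu)=\frac{\sum_hE_{hh}}{|E|},\qquad \gamma_m^*=\max_\mu\gamma_m(\mu).$$

**Agent utility functions.** House $h$ has a value $D_h\ge0$ common to all students, and houses have no preferences. A student $s$ in house $h$ has utility $D_h+f_h(s)$. Her gain from swapping with a student $t$ in another house $g$ is
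$$D_g-D_h+f_g(s)-f_h(s)-\mathbf 1[st\in E].\tag{1}$$
We write $D=0$ when all house values vanish.

**Exchange stability.**

**Definition 1.** A matching is *stable* if there is no swap in which both students have nonnegative gain and at least one has positive gain.

**Social welfare.** The sum of the utilities is
$$W(\mu)=2|E|\gamma_m(\mu)+\sum_hq_hD_h.\tag{2}$$
The price of anarchy, PoA, is the maximum of $W$ divided by its minimum over stable matchings. It always refers to one network, with given quotas and house values.

## 3 Existence of inefficient stable matchings

We first spread every student's friends over the houses in proportion to the quotas. This is a standard use of the local lemma [1]. The proofs for this section are in Appendix A.

**Lemma 1.** *For every $m\ge2$ and $0<\theta<1$ there is a constant $C$ such that, if $\delta\ge C\log(2\Delta)$, then for any quotas some matching satisfies*
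$$|f_h(s)-p_h\deg(s)|<\theta\deg(s)\quad\text{for all }s\text{ and }h.$$

If the quotas are separated, nobody in this matching will move to a smaller house.

**Theorem 2.** *Under the hypotheses of Lemma 1, suppose that $D=0$ and $p_h-p_{h+1}\ge2\theta$ for all $h<m$. Then some stable matching has $\gamma_m(\mu)\le\sum_hp_h^2+2\theta$.*

A random assignment keeps about a $\sum_hp_h^2$ fraction of the friendships inside houses. On these networks, stability therefore guarantees essentially no more than a lottery. Taking the shares close to $1/m$ gives our lower bound.

**Theorem 3.** *For every $m\ge2$ and $0<\varepsilon<1/2$ there is a constant $C$ such that, for each $n\ge C$, some quotas with $|p_h-1/m|\le\varepsilon$ have the following property. If $D=0$, every $n$-student network with $\delta\ge C\log(2\Delta)$ has*
$$\mathrm{PoA}\ge(m-\varepsilon)\gamma_m^*.$$
*If the network is also regular, then $\mathrm{PoA}\le(m+\varepsilon)\gamma_m^*$.*

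The quotas do not depend on the network. For regular networks, a sufficiently large constant degree is enough. The greedy algorithm of [5] makes no move from a stable matching, so the lower bound also applies to its worst-case performance on each of these networks.

**Example 1 (Perfect communities).** Let $G$ consist of many disjoint cliques of the same large constant size. Filling the houses one after another splits at most $m-1$ cliques, so $\gamma_m^*\to1$ as $n\to\infty$. With the quotas of Theorem 3, the price of anarchy is within $\varepsilon+o(1)$ of $m$.

## 4 Efficiency of stable matchings in irregular networks

Theorem 3 covers every network with $\delta\ge2C\log n$. We now show what can happen at smaller degrees.

### 4.1 Related models

Call a set of vertices *cohesive* if each member has at least half of its neighbours in the set. Such sets are the obstacles to majority contagion in the work of Morris [11]. Falgas-Ravry, Markström and Verstraëte [6] call them relatively half-full, and show that every graph has one containing about half of the vertices. For two houses, our question is closely tied to whether some cohesive set has many edges leaving it.

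For other degree constraints, partitions with large cuts exist under conditions that do not involve $n$. Kühn and Osthus [9] show that minimum degree linear in $k$ gives a bipartition in which both parts have minimum degree at least $k$ and the cut has average degree at least $k$. Ma and Wu [10] strengthen this to bisections. Cohesive sets behave differently (Corollary 6).

We borrow three devices. Attaching a new vertex to every $d$-subset of a set is used in the counterexample of [9]. Directing signals through an undirected graph by decreasing weights is familiar from local search [12]. The two-out-of-three recursion in Lemma 11 is the interpolation argument of Baker and Pixley [3].

### 4.2 Discussion of results

Our first construction shows that the degree condition in Theorem 3 has the right order for every number of houses.

**Theorem 4.** *Fix $m\ge2$, $\varepsilon>0$ and $0<p_0\le1/m$. There are a constant $c>0$ and arbitrarily large networks with $\delta\ge c\log n$ such that, for $D=0$ and all quotas with $\min_hp_h\ge p_0$,*
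$$\gamma_m^*\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{PoA}\le m-1+\varepsilon.$$

For two houses, this makes every stable matching nearly optimal. Our second construction achieves the same for any fixed number of houses and any house values, at a smaller degree.

**Theorem 5.** *Fix $m\ge2$, $\varepsilon>0$ and $0<p_0\le1/m$. There are a constant $c>0$ and arbitrarily large networks with $\delta\ge(\log n)^c$ such that, for all quotas with $\min_hp_h\ge p_0$ and all house values $D_h\ge0$,*
$$\gamma_m^*\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{PoA}\le1+\varepsilon.$$

Thus no minimum degree condition depending only on $m$ can force a price of anarchy of order $m\gamma_m^*$.

The proofs are in Appendix B. In both, a sparse component forces every stable matching to rank the houses. Nearly all remaining edges lie in long, thin subgraphs called blocks, and relatively few edges suffice to pull a whole block into the lowest house.

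In Theorem 4 the blocks form a tree. Whenever a block makes substantial use of the lowest house, a constant fraction of its children fall entirely into that house, along with their descendants. So most blocks either lie in the lowest house or nearly avoid it.

In Theorem 5, blocks that are divided between houses accelerate a cascade into the lowest house currently in substantial use. The cascade can be stopped only by using a still lower house, and this can happen at most $m-1$ times.

The two-house case has a purely graph-theoretic form.

**Corollary 6.** *For every $\varepsilon>0$ there are constants $c,C>0$ with the following properties. Every graph with $\delta\ge C\log n$ has a cohesive set with at least $(1/2-\varepsilon)|E|$ edges leaving it. There are arbitrarily large graphs with $\delta\ge c\log n$ in which every cohesive set has at most $\varepsilon|E|$ edges leaving it.*

## 5 Concluding remarks

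With zero house values and suitable nearly equal quotas, clustering determines the price of anarchy to within a factor of two once the minimum degree is a large multiple of $\log n$. The lower bound $(m-\varepsilon)\gamma_m^*$ can fail at a small multiple of $\log n$.

For $m\ge3$ we have not determined the largest minimum degree at which the conclusion of Theorem 5 is possible. For $p_0<1/m$, our results place it between $(\log n)^c$ and $C\log n$. We have also not optimized the dependence of the constants on $m$. Finally, our examples are very irregular, as Theorem 3 requires, and they are not intended as models of real friendship networks.

## A Existence Proofs

We use two standard facts.

- Hoeffding's inequality [7]: a sum of independent variables with ranges $[0,k_i]$ deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/\sum_ik_i^2)$.
- The local lemma [1]: suppose each event in a finite family has probability at most $\pi$ and is mutually independent of all but at most $k$ others. If $e\pi(k+1)\le1$, then with positive probability none occurs.

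*Proof (Lemma 1).* Let $A=\lceil4/\theta\rceil$ and take $C\ge A$, so that $n>A$. List the seats house by house and deal them cyclically into $k=\lfloor n/A\rfloor$ piles. Each pile has between $A$ and $2A$ seats. If a pile has $a$ seats, of which $a_h$ are in house $h$, then
$$|a_h-p_ha|\le|a_h-q_h/k|+p_h|n/k-a|\le2.$$

Divide the students into groups of the same sizes as the piles, and match each group to its pile by an independent uniform bijection. Each student lands in house $h$ with probability within $2/A\le\theta/2$ of $p_h$.

The count $f_h(s)$ is a sum of independent contributions from the groups. Their ranges are $[0,k_i]$ with $k_i\le2A$ and $\sum_ik_i=\deg(s)$. Hence the required inequality fails at $s$, for some $h$, with probability at most $2m\exp(-\theta^2\delta/(4A))$.

This event depends on at most $\Delta$ groups, and each group affects the events of at most $2A\Delta$ students. The local lemma applies if
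$$2em\exp(-\theta^2\delta/(4A))\,(2A\Delta^2+1)\le1,$$
which holds for large $C$. ∎

*Proof (Theorem 2).* In the matching of Lemma 1, every student has $f_1(s)>\dots>f_m(s)$. By (1), in any swap the student from the house of smaller index strictly loses. So the matching is stable.

The degrees of the students in house $h$ sum to $v_h=\sum_{s\in V}f_h(s)\le2|E|(p_h+\theta)$, and $\sum_hv_h=2|E|$. Therefore
$$2\sum_hE_{hh}\le\sum_h(p_h+\theta)v_h\le2|E|\Big(\sum_hp_h^2+2\theta\Big).\qquad∎$$

*Proof (Theorem 3).* Take $\theta$ small in terms of $m$ and $\varepsilon$. Choose integer quotas whose shares are within $1/n$ of
$$\frac1m+3\theta\Big(\frac{m+1}2-h\Big).$$
For large $n$, consecutive shares differ by at least $2\theta$, and all lie within $2m\theta$ of $1/m$. Theorem 2 gives a stable matching with $\gamma_m(\mu)\le1/m+(2m+2)\theta$. This proves the lower bound.

Now let $G$ be regular and let $\mu$ be any stable matching. Consider two houses $h$ and $g$. Either all $s$ in $h$ have $f_g(s)\le f_h(s)+1$, or all $t$ in $g$ have $f_h(t)\le f_g(t)+1$, since otherwise two students gain by swapping. Summing over the appropriate house gives
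$$E_{hg}\le2\max(E_{hh},E_{gg})+n.$$
Choose $g$ to minimize $E_{gg}$. Then
$$q_g\delta=2E_{gg}+\sum_{h\ne g}E_{hg}\le2\sum_hE_{hh}+mn.$$
Dividing by $n\delta=2|E|$ gives $\gamma_m(\mu)\ge1/m-2m\theta-m/\delta$. This proves the upper bound for small $\theta$ and large $C$. ∎

## B Proofs of PoA Theorems

From now on $1/\varepsilon$ is an integer that is large in terms of $m$, and $d$ is an integer that is large in terms of $m,\varepsilon,p_0$. Constants in $O(\varepsilon)$ depend only on $m$. Other implicit constants may depend on $m,\varepsilon,p_0$. We write $|F|$ and $e(F)$ for the numbers of vertices and edges of a graph $F$.

### B.1 Ordered colourings and blocks

A *colouring* is any map from the vertices to $\{1,\dots,m\}$, and $f_h(v)$ counts the neighbours of $v$ with colour $h$.

**Definition 2.** A colouring is *$t$-ordered* if $f_g(v)\le f_h(v)+t$ whenever $v$ has colour $h$ and $g>h$.

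We use the definition in the following form:
$$\text{if some }g\ge j\text{ has }f_g(v)>f_h(v)+t\text{ for all }h<j,\text{ then }v\text{ has colour at least }j.\tag{3}$$

**Lemma 7.** *There is a graph $F$ with minimum degree at least $d$ and $\log|F|=O(d)$ in which every $0$-ordered colouring makes at least a $1/(m-1)-O(\varepsilon)$ fraction of the edges monochromatic.*

**Lemma 8.** *There is a graph $F$ with minimum degree at least $d$ and $\log|F|\le d^{O(1)}$ in which every $(d/2)$-ordered colouring makes at least a $1-O(\varepsilon)$ fraction of the edges monochromatic.*

*Proof (Theorems 4 and 5).* Lemma 10 in Appendix C extends $F$ to a network with $\delta=\Omega(d)$, $n=O(e(F))$ and $\gamma_m^*\ge1-\varepsilon$. At least a $1-\varepsilon$ fraction of the edges lie in $F$. After renumbering the houses, every stable matching induces a $(\max_hD_h)$-ordered colouring of $F$.

With the graph of Lemma 7 we have $\delta=\Omega(\log n)$. If $D=0$, every stable matching has $\gamma_m(\mu)\ge1/(m-1)-O(\varepsilon)$, so $\mathrm{PoA}\le m-1+O(\varepsilon)$.

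With the graph of Lemma 8 we have $\delta\ge(\log n)^c$ for some $c>0$. If $\max_hD_h\le d/2$, every stable matching has $\gamma_m(\mu)\ge1-O(\varepsilon)$, so $\mathrm{PoA}\le1+O(\varepsilon)$ by (2). Otherwise Lemma 10(c) gives $\mathrm{PoA}\le1+2\varepsilon$. Rescaling $\varepsilon$ finishes both proofs. ∎

*Proof (Corollary 6).* For the first statement, take house 1 in the inefficient matching used for Theorem 3, with $m=2$. For the second, a two-colouring is $0$-ordered exactly when its first colour class is cohesive, so Lemma 7 applies. ∎

Both constructions use the same basic graph. Let $r\ge2$ divide $\nu$, with $\ell=\nu/r\ge r$. The *block* with parameters $(\nu,r)$ has vertex set $\{0,\dots,\ell-1\}\times\{0,\dots,r-1\}$. Distinct vertices $(x,y)$ and $(x',y')$ are adjacent if $x=x'$ or $x+y\equiv x'+y'\pmod\ell$. The block is $2(r-1)$-regular. Its edges are partitioned into cliques of size $r$, and each vertex lies in two of them.

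Order the vertices lexicographically, and call the $r^2$ vertices with $x<r$ the *head*. Every other vertex $(x,y)$ has at least $r-1$ earlier neighbours, namely $(x,y')$ for $y'<y$ and $(x-i,y+i)$ for $1\le i\le r-1-y$.

To *feed a block at rate $a$* is to give each vertex $a$ private outside inputs, called *feeders*, and each head vertex $2r$ more. There are $a\nu+2r^3$ feeders in all, and at each vertex
$$\#\text{feeders}+\#\text{earlier block neighbours}-\#\text{later block neighbours}\ge a.\tag{4}$$

The *weight* of a block is $\nu r$. We always have $r\ge1/\varepsilon$, so its number of edges is between $1-\varepsilon$ and $1$ times its weight. In both constructions, the number of edges outside blocks is $O(\varepsilon)$ times the total weight. It therefore suffices to bound the weighted average, over blocks, of the fraction of monochromatic edges.

### B.2 Proof of Lemma 7

Call a vertex set $B$ *closed* if it contains every vertex that has more than half of its neighbours in $B$.

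Let $N$ be an odd integer with $d/\varepsilon\le N\le d/\varepsilon+1$, and put $J=2d^3\,49^N$. Given an $N$-set $X$ and distinct $x,y\in X$, apply Lemma 11 to the $d$-subsets of $X$ that contain $x$ and $y$. It supplies a *detector* attached to $X$, with at most $J$ edges and all degrees at least $d$. The detector has a set of output vertices, called a *port*, which we may join to one further vertex. Every closed set $B$ with $x,y\in B$ and $|B\cap X|\ge d$ contains the port.

**Construction.** Put $L=2/\varepsilon^4$ and $\lambda=4NJ/\varepsilon$. Starting from $a_L=1$, define downwards
$$r_i=\lambda^ia_i,\qquad \nu_i=\lambda^ir_i^2,\qquad a_{i-1}=\lambda\,\frac{N-1}2\,a_i\nu_i.$$

Blocks at level $i$ have parameters $(\nu_i,r_i)$, and level 1 consists of one block. Partition each block at level $i<L$ into *cells* of size $N$. For each cell $X$ and pair $\{x,y\}\subset X$, create a child block at level $i+1$ and feed it at rate $a_{i+1}$. Each feeder is a fresh detector for $(X,\{x,y\})$, with its port joined to the vertex being fed. This defines $F$, which has minimum degree at least $d$.

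A level-$i$ block with $i<L$ has $\nu_i(N-1)/2$ children, and $r_i=\frac{N-1}2\nu_{i+1}r_{i+1}$. Hence all levels have the same total weight.

A level-$i$ block with $i>1$ has $a_i\nu_i+2r_i^3=3a_i\nu_i$ feeders. They contribute at most $3a_i\nu_iJ\le\varepsilon\nu_ir_i$ edges. Thus $e(F)\le2L\nu_1r_1$. Since $L$ is constant and $\log\lambda=O(d)$, we get $\log|F|=O(d)$.

A block vertex at level $i<L$ has at most
$$\binom N2\,3a_{i+1}\nu_{i+1}J=\frac{3NJ}{\lambda}\,a_i<a_i\tag{5}$$
neighbours in the detectors that feed the next level.

**Colourings.** Fix a $0$-ordered colouring, and let $B$ be the set of vertices of colour $m$. It is closed by (3). Call a block *full* if it lies in $B$. Call it *partial* if it is not full but at least a $2\varepsilon$ fraction of it lies in $B$.

If all the ports feeding a block lie in $B$, then (4), (5) and induction along the vertex order show that the block is full. So the child for $(X,\{x,y\})$ is full whenever $x,y\in B$ and $|B\cap X|\ge d$. In particular, all children of a full block are full.

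In a partial block, at least an $\varepsilon$ fraction of the cells have at least $\varepsilon N\ge d$ vertices in $B$. In each such cell, at least an $\varepsilon^2/2$ fraction of the pairs lie in $B$. Let $\varphi_i$ and $\kappa_i$ be the fractions of full and partial blocks at level $i$. Then
$$\varphi_{i+1}\ge\varphi_i+\frac{\varepsilon^3}2\kappa_i,\qquad\text{so}\qquad\sum_{i=1}^L\kappa_i\le\frac2{\varepsilon^3}+1\le2\varepsilon L.$$
Partial blocks therefore carry at most a $2\varepsilon$ fraction of the weight.

Full blocks are monochromatic. Consider a block that is neither full nor partial. If one of its cliques has a fraction $\beta$ of its $r$ vertices in $B$, then by Cauchy–Schwarz it has at least $r^2(1-\beta)^2/(m-1)-r$ ordered pairs of distinct vertices of equal colour. Its fraction of monochromatic edges is thus at least $1/(m-1)-2\beta-1/r$. The average of $\beta$ over the cliques is below $2\varepsilon$, so the fraction for the block is at least $1/(m-1)-5\varepsilon$. ∎

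### B.3 Proof of Lemma 8

We use a standard consequence of constant-degree expanders, graph powering and the expander mixing lemma [2, Chapter 21]. There is an absolute constant $C_0$ such that, for each $0<\tau\le1/2$, some integer $K\le\tau^{-C_0}$ has the following property. Every nonempty finite set carries a directed multigraph, with loops allowed and all in- and out-degrees equal to $K$, in which for any subsets of densities $x$ and $y$,
$$\text{the fraction of arcs going from the first to the second is at least }xy-\tau.\tag{6}$$

The graph $F$ consists of $m/\varepsilon$ *phases*. We describe one phase and then link them.

**One phase.** A phase has parameters $\rho\in(0,1]$ and positive integers $r,b,z$. Put
$$L=\lceil\varepsilon^{-1}\log(8/\rho)\rceil,\qquad\tau=\frac{\rho}{8L},\qquad R=\frac{12}\varepsilon,$$
and take $K$ from (6). We require $r\ge72mdK/\varepsilon^2$. Define
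$$r_i=R^{i-1}r\quad(1\le i\le L),\qquad\nu_i=(RK)^{L-i}\,\frac{2r_L^3}{\varepsilon}\quad(0\le i\le L).$$

We build a graph $H$ with $L$ levels. Blocks at level $i$ have parameters $(\nu_i,r_i)$. Level 1 has $b$ blocks. Level $i+1$ has one block for each arc $(P,P')$ of a multigraph satisfying (6) on the level-$i$ blocks.

Each block receives two new vertices, its *gates*, and is fed at rate $4K+1$. Each feeder is a single vertex, adjacent to the two gates and to the vertex it feeds. A block together with its gates and feeders is a *unit*.

For $i\ge2$, the gates of the level-$i$ unit for $(P,P')$ are also joined to all of $P$ and to a fixed set of $(1-\varepsilon)\nu_{i-1}$ vertices of $P'$. If $P=P'$, they are simply joined to $P$.

These definitions give the following counts.

1. A level-$i$ unit has at most $6K\nu_i=\varepsilon\nu_{i-1}/2$ feeders and at most $\nu_{i-1}$ vertices.
2. A block vertex is adjacent to at most $4K$ gates, and $H$ has maximum degree at most $2\nu_0$.
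3. We have $|H|=bu$, where $u\le L\nu_0$ is an integer independent of $b$.
4. Every level has weight $b\nu_1r$. The gates and feeders of a level-$i$ unit meet at most $6\nu_{i-1}\le\varepsilon\nu_ir_i$ edges.

The phase is obtained by replacing each vertex of $H$ by an independent *class* of $z$ vertices, and each edge by a complete bipartite graph. This multiplies edge counts and weights by $z^2$. We also set
$$\eta=\frac1{16\nu_0},\qquad\sigma=\frac{\tau}{mL\nu_0},\qquad N=\frac{2md}{\eta}.$$

**Linking the phases.** Primes denote the parameters of the next phase. In every phase but the last, partition each class into cells of size $N$. The next phase has one level-1 unit for each $d$-subset $T$ of each cell, so
$$b'=bu\,\frac zN\binom Nd.$$
Every vertex in the two gate classes of this unit receives $m\nu_0'z'$ private *probes*. A probe is a new vertex adjacent to that gate vertex and to all of $T$.

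The first phase has $\rho=1$, $b=1$ and $r=72mdK/\varepsilon^2$, and its gates receive no probes of their own. The last phase has $z=2d$. The remaining parameters are given by
$$\rho'=\frac{\sigma\eta}{2m}\binom Nd^{-1},\qquad r'=\frac{72mdK'}{\varepsilon^2}\,N^2L\nu_1r,\qquad z=\frac{6md}{\varepsilon}\,NuL'\nu_0'\binom Nd z'^2.\tag{7}$$
There is no circularity. All parameters other than $b$ and $z$ are determined forwards, without reference to $b$ or $z$. Then the values of $z$ are determined backwards, and finally the values of $b$ forwards. In every phase but the last, $N$ divides $z$.

Since $\nu_0'=12K'\nu_1'/\varepsilon$, substitution in (7) gives
$$b'L'\nu_1'r'z'^2=bL\nu_1rz^2.$$
So all phases have the same weight. The probes of a level-1 unit in the next phase meet at most $4md\nu_0'z'^2\le\varepsilon\nu_1'r'z'^2$ edges. Together with count 4, this shows that the edges outside blocks number at most $2\varepsilon$ times the total weight.

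Each vertex of a class is adjacent to at most
$$\binom Nd\,2m\nu_0'z'^2\le\frac z4\tag{8}$$
probes belonging to the next phase.

Probes have degree $d+1$, and all other vertices have degree at least $2d$. If $\log(1/\rho)$ and $\log r$ are at most $d^{O(1)}$, then so are $L$, $\log K$, $\log\nu_0$, $\log N$, $\log(1/\rho')$ and $\log r'$. The number of phases is constant, so the same bound holds for every $\log z$ and $\log b$. Hence $\log|F|\le d^{O(1)}$.

**Colourings.** Fix a $(d/2)$-ordered colouring of $F$. Using the parameters of the relevant phase, we say that:

- a class is *$j$-pure* if at most $\eta z$ of its vertices have a colour other than $j$;
- a class is *$j$-marked* if at least $\eta z/m$ of its vertices have colour $j$;
- a phase *shows* $j$ if at least a $\sigma$ fraction of its classes are $j$-marked;
- a block is *mixed* if no colour covers more than a $1-2\varepsilon$ fraction of its vertices in $F$.

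Every class is marked with some colour and $\sigma\le1/m$, so every phase shows some colour.

**Lemma 9.** *Suppose a phase shows $j$ and the next phase shows no colour greater than $j$. Then the next phase shows $j$, and mixed blocks carry at most an $\varepsilon$ fraction of its weight.*

*Proof.* In a $j$-marked class of the earlier phase, at least an $\eta/(2m)$ fraction of the cells contain at least $\eta N/(2m)=d$ vertices of colour $j$. So at least a $\rho'$ fraction of the sets $T$ are entirely of colour $j$. From here on we work in the later phase and drop the primes.

Call a unit *spoiled* if one of its classes is $g$-marked for some $g>j$. There are at most $m\sigma\,bL\nu_0=\tau b$ such classes. Each level has at least $b$ units, so at most a $\tau$ fraction of them are spoiled. In an unspoiled unit, a class that uses only colours at least $j$ is $j$-pure.

Consider a class in an unspoiled unit, other than a level-1 gate class. Suppose that a strict majority of its neighbours in $H$ are $j$-pure. For a vertex $v$ of the class and $h<j$, count 2 and (8) give
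$$f_j(v)-f_h(v)\ge z-2\eta z\cdot2\nu_0-\frac z4=\frac z2>\frac d2.$$
By (3), the class is $j$-pure. We call this the *majority step*.

Call a unit, and its block, *captured* if all classes of the unit are $j$-pure. An unspoiled unit with $j$-pure gates is captured. Indeed, the majority step applies first to its feeders, and then to its block classes in order, by (4) and count 2. We claim that the gates of an unspoiled unit are $j$-pure in each of three cases.

*Case 1: the unit is at level 1 and its set $T$ has colour $j$.* Since $d>1+d/2$, its probes have colour at least $j$ by (3). Each gate vertex therefore has at least $\nu_0z$ neighbours of some one colour $g\ge j$. It has at most $\varepsilon\nu_0z/2+z/4$ neighbours besides its own probes. Rule (3) applies.

*Case 2: the unit belongs to an arc $(P,P')$ and $P$ is captured.* Let $\nu$ be the number of classes in $P$. In $H$, each gate has $\nu$ neighbours in $P$ and at most $(1-\varepsilon)\nu+\varepsilon\nu/2<\nu$ others. The majority step applies.

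*Case 3: the unit belongs to an arc $(P,P')$, where $P$ is mixed and $P'$ is captured.* Here $P\ne P'$, because $\eta<2\varepsilon$. With $\nu$ as before, a gate vertex $v$ and a colour $h<j$ satisfy
$$f_j(v)\ge(1-\varepsilon-\eta)\nu z,\qquad f_h(v)\le\Big(1-2\varepsilon+\eta+\frac\varepsilon2\Big)\nu z+\frac z4.$$
Since $\varepsilon\nu\ge2$ and $2\eta\nu\le1/8$, the difference exceeds $z/2>d/2$. Rule (3) applies, which proves the claim.

Let $\varphi_i$ and $\kappa_i$ be the fractions of captured and mixed blocks at level $i$. The arcs in Cases 2 and 3 are distinct. Using (6) and discarding spoiled units, we get
$$\varphi_1\ge\rho-\tau,\qquad\varphi_{i+1}\ge\varphi_i+\kappa_i\varphi_i-2\tau.$$
In particular $\varphi_i\ge\rho-2L\tau\ge\rho/2$, so $2\tau\le\varphi_i/(2L)$. Since $1+\kappa\ge2^\kappa$ on $[0,1]$,
$$\varphi_{i+1}\ge\Big(1-\frac1{2L}\Big)2^{\kappa_i}\varphi_i.$$
Thus $1\ge\varphi_L\ge(\rho/4)\,2^{\kappa_1+\dots+\kappa_{L-1}}$, and
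$$\sum_{i=1}^L\kappa_i\le\log(8/\rho)\le\varepsilon L.$$
The levels have equal weight, so this is the required bound on mixed blocks.

Finally, at least $\rho b/2$ classes are $j$-pure, and hence $j$-marked, out of at most $bL\nu_0$ classes. Since $\rho/(2L\nu_0)\ge\sigma$, the phase shows $j$. ∎

We can now finish the proof of Lemma 8. By Lemma 9, the largest colour shown never decreases from one phase to the next. It increases at most $m-1$ times. So in all but at most $m$ of the $m/\varepsilon$ phases, mixed blocks carry at most an $\varepsilon$ fraction of the weight. In total they carry at most a $2\varepsilon$ fraction.

Every other block is a regular graph with more than a $1-2\varepsilon$ fraction of its vertices in one colour. At least a $1-4\varepsilon$ fraction of its edges are therefore monochromatic. ∎

## C Technical Lemmas

The first lemma turns a graph into a market whose stable matchings rank the houses.

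**Lemma 10.** *Let $F$ have minimum degree at least $d$. There is a network $G\supseteq F$ with $m\mid n$, $n=O(e(F))$, $\delta=\Omega(d)$ and $|E|\le(1+\varepsilon)e(F)$, such that for all quotas with $\min_hp_h\ge p_0$ and all $D_h\ge0$:*

*(a) $\gamma_m^*\ge1-\varepsilon$;*

*(b) for each stable matching, the houses can be numbered so that the induced colouring of $F$ is $(\max_hD_h)$-ordered;*

*(c) if $\max_hD_h>d/2$, then $\mathrm{PoA}\le1+2\varepsilon$.*

*Proof.* Choose a multiple $n$ of $m$ with
$$\frac{4e(F)}{\varepsilon p_0d}\le n\le\frac{5e(F)}{\varepsilon p_0d},$$
and put $k=\lfloor\varepsilon^2p_0d/5\rfloor$. Since $2e(F)\ge d|F|$ and $k<d<|F|$, we have $p_0n\ge2|F|>|F|+k$.

Let $G$ be the disjoint union of $F$ and a complete bipartite graph with $k$ *hubs* and $n-|F|-k$ *followers*. Its minimum degree is $k$, and the added edges number at most $kn\le\varepsilon e(F)$. All of $F$ fits in one house, which gives (a).

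For (b), every house contains a follower, because its quota exceeds $|F|+k$. Number the houses so that $D_h$ plus the number of hubs in $h$ is nonincreasing in $h$. Let $v\in F$ be in house $h$, and let $g>h$. A follower in $g$ is not adjacent to $v$ and does not lose by swapping with $v$. By stability $v$ does not gain, so (1) gives $f_g(v)\le f_h(v)+D_h-D_g$.

For (c), every matching has welfare at least $p_0nd/2\ge2e(F)/\varepsilon$. By (2), the welfare of any two matchings differs by at most $2|E|\le4e(F)$. ∎

The second lemma tests whether a closed set contains some member of a family. Its singly exponential size is what gives the order $\log n$ in Theorem 4.

**Lemma 11.** *Let $X$ be a set of $N$ vertices and let $d\ge2$. Let $\mathcal T$ be a nonempty family of $d$-subsets of $X$, any two of which share at least two elements. There is a detector consisting of new vertices, with edges among themselves and to $X$, and a list of $d$ ports. Each port is a $d$-set of new vertices, and ports may coincide.*

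*Suppose each listed port is completely joined to at most one further vertex, and the new vertices receive no other edges. Then:*

*(a) each new vertex has degree at least $d$, and at most $2d^3\,49^N$ edges meet the new vertices;*

*(b) every closed set that contains a member of $\mathcal T$ contains all the ports.*

*Proof.* We recurse on $k=|\mathcal T|$.

If $k\le2$, let $Y$ be the union of the members, so $d\le|Y|\le2d-2$. Take $d^2$ new vertices, join each to all of $Y$, and divide them into $d$ disjoint ports. Each new vertex has degree between $d$ and $2d-1$, so any member of $\mathcal T$ is a strict majority of its neighbourhood. At most $2d^3$ edges are used.

If $k\ge3$, divide $\mathcal T$ into three parts as evenly as possible. Deleting each part in turn gives three subfamilies of size at most $\lceil2k/3\rceil$. Take two fresh detectors for each subfamily. Add $d$ vertices, and join the $i$th to the $i$th port of each of the six detectors. Let all $d$ new ports be the set of added vertices.

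Each added vertex has degree between $6d$ and $7d$. A member of $\mathcal T$ belongs to two of the subfamilies, so a closed set containing it contains the ports of four of the six detectors. It then contains at least $4d$ neighbours of each added vertex, and hence the vertex itself. This proves (b).

Each level of recursion changes the edge bound from $x$ to at most $6x+d^2\le7x$. Since $\lceil2k/3\rceil-2\le\frac23(k-2)$ and $k\le2^N$, the depth is at most $2N$. This gives the bound in (a). ∎
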